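\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}}
\newcommand{\sub}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\par}

\begin{document}

\begin{center}
{\bf\large Multiplicative controllability of the reaction-diffusion equation\\
on a parallelepiped: a short proof by point sources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the equation $u_t=\Delta u+vu$ with Dirichlet conditions on a
parallelepiped $\Omega\subset\R^n$. The control $v$ is bounded, acts on all of
$\Omega$, and is piecewise constant in time. Suppose that the initial and target
states change sign precisely across finitely many hyperplanes parallel to the
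faces, with the same number in each direction and the same order of signs.
Khapalov proved approximate controllability in $L^2(\Omega)$ between such states
under additional moment or genericity conditions. We give a short,
self-contained proof that needs none of these conditions and uses three static
controls in an arbitrarily short time. Its main step is a comparison of two
Gaussians. As a supplement, we show that for $n\ge2$ an initial state taking
both signs can be steered approximately to any target in $L^2(\Omega)$, with
finitely many static controls.
\end{abstract}

\head{1. Introduction.}
The study of distributed systems controlled through a coefficient goes back to
Ball, Marsden and Slemrod \cite{BMS}. For parabolic equations, Khapalov
\cite{Kh02,Kh10} established approximate controllability between nonnegative
states. Steering between states whose signs agree pointwise is also treated in
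\cite{Ouz,DPU}.

It is harder to move the set where the state changes sign. In one dimension this
was done by Cannarsa and Khapalov \cite{CK} and, for semilinear equations, by
Cannarsa, Floridia and Khapalov \cite{CFK}. They displace the zeros through a
succession of small moves, and \cite{CFK} alternates strong reaction with pure
diffusion for this purpose.

The work closest to ours is Khapalov's paper \cite{Kh20} on parallelepipeds.
There one builds a potential having an eigenfunction with the zero hyperplanes of
the target. The preceding modes are suppressed by solving a moment problem on a
cone, with the help of Sturm--Liouville theory, and the eigenfunction then
emerges in large time. The moment problem is responsible for the extra
hypotheses in \cite[Theorems 3.3, 3.5, 3.6]{Kh20}.

The proof below uses no eigenfunctions and no moment problem, and it does not
track zeros in time. We place one heat source in each cell of the initial state
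and give the sources explicit weights. A single short period of free diffusion
then produces the signs of the target outside a small set.

\head{Controlled evolution system.}
Let $\Omega=(a_1,b_1)\times\dots\times(a_n,b_n)$, $n\ge1$, and consider
$$
u_t=\Delta u+v(x,t)u\ \ {\rm in}\ \Omega\times(0,T),\qquad
u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0\in L^2(\Omega).
\eqno(1.1)
$$
All functions are real, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. A
\emph{static} control is an element of $L^\infty(\Omega)$, and a \emph{control}
is a finite succession of static ones. Let $S_t=e^{t\Delta}$ be the Dirichlet
heat semigroup, a strongly continuous semigroup of contractions on $L^2(\Omega)$.
The static control $p/\tau$, applied for time $\tau$, acts on the state by the
bounded linear operator $e^{\tau\Delta+p}$. For $u_0\in H^2(\Omega)\cap
H^1_0(\Omega)$ the resulting solutions are those considered in \cite{Kh20}.

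Section 2 records two classical facts, and Section 3 states the results. The main
theorem is proved in Sections 4 and 5, with one lemma left to the Appendix.
Section 6 proves the supplement, on which the main theorem does not depend.

\head{2. Maximum principle and heat kernel: two observations.}

\sub{Observation 1.}
By the maximum principle, $u_0\ge0$ implies $u\ge0$ for every control. Some
hypothesis on the signs of the initial and target states is therefore
unavoidable.

\sub{Observation 2.}
The kernel of $S_t$ is the product $G_t(x,y)=\prod_{i=1}^nK^i_t(x_i,y_i)$, where
$K^i_t$ is the continuous Dirichlet heat kernel of $(a_i,b_i)$. Put
$\gamma_t(s)=(4\pi t)^{-1/2}e^{-s^2/4t}$. For fixed $s,y\in(a_i,b_i)$,
$$
K^i_t(s,y)=\gamma_t(s-y)\,(1+o(1))\qquad{\rm as}\ t\to0+.
\eqno(2.1)
$$
To check this, translate the interval to $(0,L)$. The method of images gives
$$
K^i_t(s,y)=\sum_{m\in\Z}\big[\gamma_t(s-y+2mL)-\gamma_t(s+y+2mL)\big].
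$$
In every term other than $\gamma_t(s-y)$, the argument has modulus strictly
greater than $|s-y|$. After division by $\gamma_t(s-y)$, these terms decrease to
zero in modulus as $t\downarrow0$. They are summable at $t=1$, so (2.1) follows
by dominated convergence.

\head{3. Methodology and main results.}
We use three static controls. The first concentrates the state near finitely many
points. The second is $v=0$ and corrects the signs. The third corrects the
magnitude. For $f,g\in L^2(\Omega)$ let
$$
E(f,g)=\|g\,\one_{\{fg\le0\}}\|
$$
be the size of $g$ on the set where $f$ fails to have the sign of $g$. The first
and third controls come from the following lemma.

\sub{Lemma 3.1.}
{\em If $E(f,g)<\varepsilon$, there is $p\in L^\infty(\Omega)$ such that
$\|e^{\tau\Delta+p}f-g\|<\varepsilon$ for all sufficiently small $\tau>0$.}

\medskip
The next lemma reduces controllability to finding the sign of a finite sum of
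heat kernels.

\sub{Lemma 3.2.}
{\em Let $f,g\in L^2(\Omega)$, let $y_1,\dots,y_N\in\Omega$ be distinct, and let
$\sigma_j=\pm1$ be such that $\sigma_jf>0$ a.e.\ near $y_j$. Given any weights
$c_j(t)>0$, $t>0$, set
$$
W_t(x)=\sum_{j=1}^N\sigma_jc_j(t)\,G_t(x,y_j).
$$
Suppose that, for a.e.\ $x$ with $g(x)\ne0$, we have $g(x)W_t(x)>0$ for all
$t>0$ below a threshold that may depend on $x$. Then, for every $\varepsilon>0$,
there are $p,q\in L^\infty(\Omega)$ and $\tau,t,\theta\in(0,\varepsilon/3)$ with}
$$
\|e^{\theta\Delta+q}\,S_t\,e^{\tau\Delta+p}f-g\|<\varepsilon.
\eqno(3.1)
$$

\sub{Definition 3.1.}
{\em Let $k=(k_1,\dots,k_n)$ consist of positive integers. A grid is a family of
points $a_i=\xi_{i0}<\xi_{i1}<\dots<\xi_{ik_i}=b_i$, $i=1,\dots,n$. Its cells are
$$
C_\alpha=\prod_{i=1}^n(\xi_{i,\alpha_i-1},\,\xi_{i\alpha_i}),
\qquad 1\le\alpha_i\le k_i.
$$
Write $|\alpha|=\alpha_1+\dots+\alpha_n$. A function $f$ has type $(k,\sigma)$,
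where $\sigma=\pm1$, if for some grid $\sigma(-1)^{|\alpha|}f>0$ a.e.\ on each
cell $C_\alpha$.}

\medskip
Thus $f$ changes sign across $k_i-1$ hyperplanes perpendicular to the $i$-th
axis, and $\sigma$ fixes the order of the signs. Our main result is the
following.

\sub{Theorem 3.3.}
{\em Let $n\ge1$, and let $u_0,u_1\in L^2(\Omega)$ have the same type
$(k,\sigma)$, with arbitrary grids. For every $\varepsilon>0$ there are
$T\in(0,\varepsilon)$ and a control with three static pieces such that the
solution of (1.1) satisfies $\|u(\cdot,T)-u_1\|<\varepsilon$.}

\medskip
In two or more dimensions one can go further by using more pieces.

\sub{Theorem 3.4.}
{\em Let $n\ge2$, and let $u_0\in L^2(\Omega)$ take each of the two signs on a set
of positive measure. For every $u_1\in L^2(\Omega)$ and $\varepsilon>0$ there are
$T\in(0,\varepsilon)$ and a control such that the solution of (1.1) satisfies
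$\|u(\cdot,T)-u_1\|<\varepsilon$.}

\sub{Remark 3.1: Relation to Khapalov's theorems.}
Theorem 3.3 gives the conclusion of Theorems 3.3--3.6 of \cite{Kh20}. It does not
need the moment conditions (3.7b)--(3.8b), the Assumptions 3.1 and 3.2, or the
exceptional set of positions that appear there.

The common value of $\sigma$ expresses the similar orientation required in
\cite[Theorem 3.5]{Kh20} and left implicit in \cite[Theorems 3.3, 3.4]{Kh20}. For
$n\ge2$ the opposite orientation is settled as well: it is reachable by our
Theorem 3.4 if there is at least one hyperplane, and unreachable by Observation 1
if there is none. For $n=1$ we keep the same order of signs, as in
\cite[Theorem 1]{CFK}.

\sub{Remark 3.2: Origin of the ingredients.}
The idea behind Lemma 3.1, that a strong and brief static control acts as a
multiplication, is Khapalov's \cite{Kh02,Kh10}; compare also
\cite[Theorem 3.1]{Kh20} and \cite{Ouz,DPU}. The alternation of reaction and free
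diffusion appears in \cite{CFK}, and states concentrated on small intervals
appear in \cite[Section 7]{Kh20}. Formula (2.1) is an elementary case of the
short-time asymptotics of heat kernels \cite{Var}. It is known that equal heat
sources dominate on their Voronoi cells for short times \cite{CPP}, and the
weighted cells of Section 5 form a power diagram \cite{Aur}. For Schr\"odinger
equations, transport is obtained from fast multiplications and free evolution in
\cite{BP}. The contribution here is to choose the weights of the sources so as to
prescribe the signs of the controlled state. No result of these papers is used in
the proofs.

\head{4. Proof of Lemma 3.2.}

\sub{Step 1: Choice of the diffusion time.}
By hypothesis $g\one_{\{gW_t\le0\}}\to0$ a.e.\ as $t\to0+$, so $E(W_t,g)\to0$ by
dominated convergence. Fix $t\in(0,\varepsilon/3)$ with $E(W_t,g)<\varepsilon$.

\sub{Step 2: Replacing points by balls.}
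Let $B_r(y_j)$ be the ball of radius $r$ about $y_j$, and put
$$
f_r=\sum_{j=1}^N\sigma_jc_j(t)\,\frac{\one_{B_r(y_j)}}{|B_r(y_j)|}.
$$
For small $r$ the balls are disjoint, lie in $\Omega$, and $E(f,f_r)=0$. Since
$G_t(x,\cdot)$ is continuous, $S_tf_r(x)\to W_t(x)$ for every $x\in\Omega$ as
$r\to0$. Hence, at each point where $gW_t>0$, we have $g\,S_tf_r>0$ for small
$r$. Fatou's lemma, with the majorant $g^2$, gives
$\limsup_{r\to0}E(S_tf_r,g)\le E(W_t,g)$. We may therefore fix $r$ with
$$
E(f,f_r)=0,\qquad E(S_tf_r,g)<\varepsilon.
$$

\sub{Step 3: Choice of the controls, the last one first.}
Lemma 3.1 gives $q\in L^\infty(\Omega)$ and $\theta\in(0,\varepsilon/3)$ such that
$\|e^{\theta\Delta+q}S_tf_r-g\|<\varepsilon$. The operator
$e^{\theta\Delta+q}S_t$ is now fixed and bounded, so this inequality persists
when $f_r$ is replaced by any function close enough to it. Since $E(f,f_r)=0$,
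Lemma 3.1 supplies such a function of the form $e^{\tau\Delta+p}f$ with
$\tau\in(0,\varepsilon/3)$. This is (3.1). \done

\head{5. Proof of Theorem 3.3.}
Let $(\xi_{ij})$ be the grid of the target $u_1$. Let $y_{i1}<\dots<y_{ik_i}$ be
the midpoints of the intervals into which the grid of $u_0$ divides $(a_i,b_i)$.

\sub{Step 1: One variable.}
Fix $i$ and omit it from the notation. Choose positive weights so that
consecutive Gaussians are equal at the target zeros:
$$
c_1(t)=1,\qquad
c_{j+1}(t)\,\gamma_t(\xi_j-y_{j+1})=c_j(t)\,\gamma_t(\xi_j-y_j),
\quad 1\le j<k.
\eqno(5.1)
$$
By (2.1) and (5.1), for fixed $s\in(a,b)$ and $t\to0+$,
$$
\frac{c_{j+1}(t)K_t(s,y_{j+1})}{c_j(t)K_t(s,y_j)}
=(1+o(1))\,\exp\frac{(s-\xi_j)(y_{j+1}-y_j)}{2t}.
\eqno(5.2)
$$
If $\xi_{l-1}<s<\xi_l$, this ratio tends to $\infty$ for $j<l$ and to $0$ for
$j\ge l$. Thus in the sum
$$
w(s,t)=\sum_{j=1}^k(-1)^jc_j(t)K_t(s,y_j)
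$$
every other term is negligible compared with the $l$-th. So $w(s,t)$ has the sign
$(-1)^l$ for all small $t$.

\sub{Step 2: Separation of variables.}
Restore the index $i$ and put $y_\alpha=(y_{1\alpha_1},\dots,y_{n\alpha_n})$. This
point is the centre of a cell of $u_0$, on which $u_0$ has the sign
$\sigma(-1)^{|\alpha|}$. Hence
$$
W_t(x)=\sigma\prod_{i=1}^nw_i(x_i,t)
=\sum_\alpha\sigma(-1)^{|\alpha|}\Big(\prod_{i=1}^nc_{i\alpha_i}(t)\Big)
G_t(x,y_\alpha)
$$
has the form required in Lemma 3.2 with $f=u_0$. If $x$ lies in the cell
$C_\beta$ of $u_1$, Step 1 shows that $W_t(x)$ has the sign
$\sigma(-1)^{|\beta|}$ for all small $t$. This is the sign of $u_1$ a.e.\ on
$C_\beta$, so Lemma 3.2 applies with $g=u_1$. By (3.1), the controls $p/\tau$,
$0$, $q/\theta$, applied in turn for times $\tau$, $t$, $\theta$, have the
required effect. \done

\head{6. Proof of Theorem 3.4.}
Write $f\rightsquigarrow g$ if, for every $\varepsilon>0$, some control of
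duration less than $\varepsilon$ brings $f$ within $\varepsilon$ of $g$. For
fixed $f$ the set of such $g$ is closed. The relation is transitive: choose the
second control first and use the boundedness of its solution operator, as in
Step 3 of Section 4.

\sub{Step 1: Reductions.}
For all small $t>0$ the function $S_tu_0$ is continuous, and it takes both signs
because $S_tu_0\to u_0$ in $L^2(\Omega)$. After an arbitrarily short wait we may
therefore assume that $u_0$ is continuous. By density we may also assume that
$u_1$ is a nonzero constant on each of $N\ge2$ congruent boxes, obtained by
cutting the edges of $\Omega$ into equal parts. Let $z_j$ be the centres of these
boxes, and let $\sigma_j$ be the sign of $u_1(z_j)$.

\sub{Step 2: The nearest source determines the sign.}
Let $Y=(y_1,\dots,y_N)$ consist of distinct points of $\Omega$. Set
$h_Y(x)=\sigma_j$ when $y_j$ is the unique point of $Y$ nearest to $x$. This
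defines $h_Y$ a.e. At such $x$, by (2.1), the sum $\sum_j\sigma_jG_t(x,y_j)$ has
the sign $h_Y(x)$ for all small $t$. Lemma 3.2 with $c_j=1$ gives
$$
\sigma_jf>0\ \hbox{a.e.\ near $y_j$ for every $j$}
\quad\Longrightarrow\quad f\rightsquigarrow h_Y.
\eqno(6.1)
$$

\sub{Step 3: Moving the sources.}
Choose distinct points $y^0_j\in\Omega\setminus\{z_1,\dots,z_N\}$ with
$\sigma_ju_0(y^0_j)>0$. As $n\ge2$, removing finitely many points leaves $\Omega$
path connected. We can thus move each $y_j^0$ to $z_j$, one at a time, without
collisions. By compactness the mutual distances stay above some $d>0$.

Pick configurations $Y^0,Y^1,\dots,Y^M=(z_1,\dots,z_N)$ along this motion with
$|y_j^{m+1}-y_j^m|<d/2$ for all $j,m$. Then $h_{Y^m}=\sigma_j$ near $y_j^{m+1}$,
and (6.1) yields
$$
u_0\rightsquigarrow h_{Y^0}\rightsquigarrow h_{Y^1}\rightsquigarrow\dots
\rightsquigarrow h_{Y^M}.
$$
The centre nearest to an interior point of a box is the centre of that box.
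Hence $E(h_{Y^M},u_1)=0$, and Lemma 3.1 gives $h_{Y^M}\rightsquigarrow u_1$. \done

\head{Appendix: Proof of Lemma 3.1.}

\sub{Step 1: A multiplier.}
On $\{fg>0\}$ let $p_m$ be $\log(g/f)$ truncated to $[-m,m]$, and elsewhere let
$p_m=-m$. Then $|e^{p_m}f|\le|f|+|g|$ and $e^{p_m}f\to g\one_{\{fg>0\}}$ a.e.\ as
$m\to\infty$. Consequently $\|e^{p_m}f-g\|\to E(f,g)<\varepsilon$. Fix $p=p_m$
with $\|e^pf-g\|<\varepsilon$.

\sub{Step 2: A brief static control realizes the multiplier.}
Iterating Duhamel's formula gives
$$
e^{\tau\Delta+p}f=S_\tau f+\sum_{l\ge1}\ \int_{0<s_1<\dots<s_l<1}
S_{\tau(1-s_l)}\,p\,S_{\tau(s_l-s_{l-1})}\cdots p\,S_{\tau s_1}f\;ds.
$$
The $l$-th integral has norm at most $\|p\|_\infty^l\|f\|/l!$, uniformly in
$\tau$. It tends to $p^lf/l!$ as $\tau\to0+$, because the contractions $S_t$
converge strongly to the identity. Hence $e^{\tau\Delta+p}f\to e^pf$ in
$L^2(\Omega)$, and the lemma follows from Step 1. \done

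\begin{thebibliography}{99}

\bibitem{Aur} F. Aurenhammer, Power diagrams: properties, algorithms and
applications, {\em SIAM J. Comput.} 16 (1987), 78--96.

\bibitem{BMS} J.M. Ball, J.E. Marsden and M. Slemrod, Controllability for
distributed bilinear systems, {\em SIAM J. Control Optim.} 20 (1982), 575--597.

\bibitem{BP} K. Beauchard and E. Pozzoli, Small-time approximate controllability
of bilinear Schr\"odinger equations and diffeomorphisms, arXiv:2410.02383.

\bibitem{CFK} P. Cannarsa, G. Floridia and A.Y. Khapalov, Multiplicative
controllability for semilinear reaction-diffusion equations with finitely many
changes of sign, {\em J. Math. Pures Appl.} 108 (2017), 425--458;
arXiv:1510.04203.

\bibitem{CK} P. Cannarsa and A.Y. Khapalov, Multiplicative controllability for
reaction-diffusion equations with target states admitting finitely many changes
of sign, {\em Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1293--1311.

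\bibitem{CPP} Y. Cortes-Poza, D. Padilla-Garza and P. Padilla, New links between
PDE's and Voronoi patterns, arXiv:2111.04999.

\bibitem{DPU} A. Duca, E. Pozzoli and C. Urbani, On the small-time bilinear
control of a nonlinear heat equation: global approximate controllability and
exact controllability to trajectories, arXiv:2407.10521.

\bibitem{Kh02} A.Y. Khapalov, Global non-negative controllability of the
semilinear parabolic equation governed by bilinear control, {\em ESAIM Control
Optim. Calc. Var.} 7 (2002), 269--283.

\bibitem{Kh10} A.Y. Khapalov, {\em Controllability of Partial Differential
Equations Governed by Multiplicative Controls}, Lecture Notes in Math.\ 1995,
Springer, 2010.

\bibitem{Kh20} A.Y. Khapalov, Multiplicative controllability of the
reaction-diffusion equation on a parallelepiped with finitely many zero
hyperplanes, arXiv:2003.00555.

\bibitem{Ouz} M. Ouzahra, Approximate controllability of the semilinear
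reaction-diffusion equation governed by a multiplicative control,
arXiv:2006.14397.

\bibitem{Var} S.R.S. Varadhan, On the behavior of the fundamental solution of the
heat equation with variable coefficients, {\em Comm. Pure Appl. Math.} 20 (1967),
431--455.

\end{thebibliography}

\end{document}
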